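# Sibling Leaves: An Elementary Proof of the Exponential Gap between Imitation and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2017) showed that a cost-to-go oracle can make Imitation Learning (IL) exponentially more efficient than Reinforcement Learning (RL). On a binary tree with $S$ states, every RL algorithm has regret $\Omega(\sqrt{SN})$ over $N\ge S$ episodes. The regret of IL is $O(\ln S)$ with an exact oracle, and depends poly-logarithmically on $S$ with a noisy one. We give a short, self-contained proof. The RL lower bound, usually derived through KL divergence, follows from the AM–GM inequality applied to two problems that differ by swapping sibling leaves. We also reprove the accompanying bounds for general MDPs. The original proof for noisy oracles on the tree has a known gap. We establish the claimed rate for the update in that paper's main text, and show that the variant in its appendix can have linear regret.

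## 1. Introduction

A learner making a sequence of decisions must work out which of them caused the cost it observes at the end. RL does this by exploration. Interactive IL methods such as AggreVaTe (Ross & Bagnell, 2014) and AggreVaTeD (Sun et al., 2017) instead ask an oracle for the cost-to-go of each action. The main theoretical result of Sun et al., their Theorems 5.1–5.3, is that the oracle can improve the dependence on the number of states exponentially.

Their RL lower bound is a reduction to the bandit lower bound of Auer et al. (2002), which contains its difficulty. The usual proofs of that bound compute a KL divergence by the chain rule and then convert it to a statement about probabilities. The conversion uses Pinsker's inequality (Bubeck & Cesa-Bianchi, 2012; Garivier et al., 2019; Slivkins, 2019) or the Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020). For noisy oracles, Sun et al. combine an online learning bound with two applications of Azuma's inequality. Li & Zhang (2022, Appendix D.2) pointed out that the step from this online bound to policy regret is invalid.

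In this work we remove both the divergence and the conversion. Start with a fair coin at every leaf, make one leaf slightly better, and make its sibling slightly worse. Averaged over the two ways of doing this, *each individual history* that seldom visits the pair keeps nearly all of its probability. Such a history has large regret in both cases, and every history seldom visits most pairs. The calculation takes two displayed formulas.

The fair-coin reference problem comes from Auer et al. (2002). Opposite perturbations within pairs appear in uniformity testing (Paninski, 2008). Pointwise likelihood bounds obtained by averaging over a sign appear in quantum learning (Bubeck et al., 2020; Chen et al., 2021). We have not seen this argument used for bandit regret.

We also prove the other four theorems of Sun et al. directly. The exact-oracle bound is their argument, with a count in place of the induction. Each noisy upper bound uses one supermartingale. For general MDPs it is the exponential of the usual potential for multiplicative updates (Freund & Schapire, 1997; Kivinen & Warmuth, 1997), so no separate concentration step is needed. The IL lower bound uses the classical second-moment method for testing (see Tsybakov, 2009), in place of an imported online lower bound and a limiting argument.

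## 2. Preliminaries

Consider an MDP with $S$ states, $A\ge2$ actions and horizon $H$. A policy $\pi$ assigns a distribution $\pi^{s,t}$ over actions to each state and time. Its state distribution at time $t$ is $d_t^\pi$, and its expected total cost is $\mu(\pi)$. As in Section 5 of Sun et al., the expert $\pi^*$ is optimal. We write $Q_t^*$ for its cost-to-go and set
$$V_t^*(s)=\min_aQ_t^*(s,a),\qquad \Delta_t(s,a)=Q_t^*(s,a)-V_t^*(s).$$
A learner that executes $\pi_1,\dots,\pi_N$ has regret
$$R_N=\sum_{n=1}^Nr_n,\qquad r_n=\mu(\pi_n)-\mu(\pi^*).$$
We write $\mathbb E_n$ for expectation given the episodes before $n$.

An RL algorithm sees only its own trajectories and costs. An IL algorithm may also query a state and receive a vector $\tilde Q_{n,t}(s,\cdot)$. Its mean, given the earlier episodes and the current trajectories, is $Q_t^*(s,\cdot)$. As in the original analysis, the estimates are bounded, and we take their range to be $[0,Q_{\max}]$. They may be dependent across states and actions.

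The MDP $\mathcal M$ is a complete binary tree with $K$ levels and $S=2^K-1$ states. Each episode starts at the root and moves left or right until it reaches a leaf. Only leaves have costs, and each leaf draws i.i.d. costs from its own distribution. On $\mathcal M$ we normalize costs and estimates to $[0,1]$.

Lower bounds are worst-case over the cost distributions, since an algorithm tailored to one instance has no regret on it. They include a minimum with $N$ because $R_N\le N$ for total costs in $[0,1]$.

## 3. Imitation Learning in Discrete MDPs

### 3.1. Follow-the-Leader

AggreVaTe with Follow-the-Leader (FTL) chooses a policy minimizing the sum of $Q^*(s,\pi(s))$ over all past state visits. We use the class of all deterministic policies and break ties to the left. At each previously visited state, FTL therefore takes the leftmost minimizer of $Q^*(s,\cdot)$.

### 3.2. Exponential Gradient

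AggreVaTeD with Exponential Gradient (EG) starts from the uniform policy and updates
$$\pi_{n+1}^{s,t}[a]\ \propto\ \pi_n^{s,t}[a]\exp\big(-\eta_{n,s,t}\,\tilde Q_{n,t}(s,a)\big).\tag{1}$$
We use two choices of learning rate.

* **Unit rate:** $\eta_{n,s,t}=1$ at every state. On $\mathcal M$ this is Eq. 7 of Sun et al. with $Q^*$ replaced by its estimate. The visitation probabilities in that equation cancel, since each state occurs at only one time.
* **Visitation-weighted rate:** $\eta_{n,s,t}=\eta\,\hat d_{n,t}(s)$, as in their Appendix G. Here $\hat d_{n,t}$ is either $d_t^{\pi_n}$ or its empirical version from one or more trajectories of $\pi_n$. In the empirical case only visited states are queried.

## 4. Measuring the Gap: IL versus RL

Theorems 4.1–4.5 correspond, in order, to Theorems 5.1–5.5 of Sun et al.

### 4.1. Exponential Gap

**Theorem 4.1.** *Let $K\ge3$ and $N\ge1$. There is a distribution over instances of $\mathcal M$ with Bernoulli costs under which every RL algorithm has*
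$$\mathbb E[R_N]\ge\tfrac1{32}\min\{N,\sqrt{SN}\}.$$

In particular, each algorithm has this much regret on some fixed instance. For the two-leaf tree $K=2$, the bound $\Omega(\sqrt N)$ follows from Theorem 4.5 with one state and two actions.

With an exact oracle, each mistake reveals a new state on the optimal path.

**Theorem 4.2.** *On every instance of $\mathcal M$, AggreVaTe with FTL and exact $Q^*$ satisfies*
$$R_N\le K-1\le\log_2S.$$

With a noisy oracle, the log-odds of the better action at each state drift upward. One supermartingale controls them at all states and times.

**Theorem 4.3.** *On every instance of $\mathcal M$, AggreVaTeD with unit-rate EG and unbiased estimates of $Q^*$ satisfies, with probability at least $1-\delta$ and for all $N$,*
$$R_N\le2K\sqrt{N\big(4\ln(S/\delta)+2\big)}=O\Big(\ln S\,\big(\sqrt{N\ln S}+\sqrt{N\ln(2/\delta)}\big)\Big).$$

The proofs are in Appendices B–D.

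**The oracle protocol in Theorem 4.3.** As written, unit-rate EG queries every state in each episode. Appendix G obtains the same rate from fewer than $2KN$ queries, all at states the learner occupies, when the answers are i.i.d. The appendix of Sun et al. analyzes a different update, limited to one query per visit. We show in Appendix G that the claimed bound is false for that update as specified, and we recover it when the policy class contains the expert. We do not claim the rate under the one-query-per-visit restriction without that assumption.

### 4.2. Polynomial Gap and a Matching Lower Bound

**Theorem 4.4.** *Let $0<\delta\le1$ and $B=S\ln A+\ln(1/\delta)$. On any MDP, AggreVaTeD with visitation-weighted EG and $\eta=\sqrt{B/N}/Q_{\max}$ satisfies*
$$R_N\le2HQ_{\max}\sqrt{BN}$$
*with probability at least $1-\delta$. With the rate for $\delta=1$, it satisfies $\mathbb E[R_N]\le2HQ_{\max}\sqrt{SN\ln A}$.*

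If the state distributions and $Q^*$ are exact, then $R_N$ is deterministic and the last bound holds surely. The dependence on $S$, $A$ and $N$ cannot be improved.

**Theorem 4.5.** *For all $S,N\ge1$ and $A\ge2$, there is a distribution over MDPs with $H=1$ and $Q_{\max}=1$ under which every learner receiving one unbiased estimate of $Q^*(s,\cdot)$ at each visit has*
$$\mathbb E[R_N]\ge\tfrac1{20}\min\{N,\sqrt{SN\ln A}\}.$$

The proofs are in Appendices E and F.

## 5. Conclusion

The exponential gap between IL and RL can be proved without information-theoretic inequalities or imported regret bounds. AM–GM on sibling leaves bounds RL from below. A count along the optimal path, or one supermartingale when the oracle is noisy, bounds IL from above.

---

# Appendix: Proofs

## A. Lemmas

Theorems 4.1, 4.2 and 4.5 use nothing from this section. The noisy upper bounds use $e^x\le1+x+x^2$ for $|x|\le1$, and two standard facts.

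**Lemma A.1** (Kakade & Langford, 2002). *For every policy $\pi$,*
$$\mu(\pi)-\mu(\pi^*)=\sum_{t,s,a}d_t^\pi(s)\,\pi^{s,t}[a]\,\Delta_t(s,a).$$

*Proof.* Along a trajectory of $\pi$ with costs $c_t$, we have $\mathbb E\Delta_t(s_t,a_t)=\mathbb E[c_t+V_{t+1}^*(s_{t+1})-V_t^*(s_t)]$, where $V_{H+1}^*=0$. Sum over $t$. ∎

**Lemma A.2** (Ville, 1939). *A nonnegative supermartingale $(W_n)_{n\ge0}$ ever exceeds $c>0$ with probability at most $\mathbb E[W_0]/c$.*

*Proof.* Let $\tau$ be the first time it exceeds $c$. Then $c\Pr(\tau\le n)\le\mathbb E[W_{\min(\tau,n)}]\le\mathbb E[W_0]$ for every $n$. ∎

## B. Proof of Theorem 4.1

The leaves form $m=(S+1)/4\ge2$ sibling pairs. Put $\varepsilon=\min\{1,\sqrt{m/(4N)}\}$. In instance $(j,+)$, the two leaves of pair $j$ have Bernoulli costs with means $(1-\varepsilon)/2$ and $(1+\varepsilon)/2$, and all other leaves have mean $1/2$. Instance $(j,-)$ swaps the two leaves. Choose one of these $2m$ instances uniformly.

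A history $h$ lists the $N$ leaves reached and the $N$ costs observed. Its probability is the product of the $N$ cost probabilities and a factor that depends only on $h$ and the algorithm. Call this probability $P_j^\pm(h)$ in instance $(j,\pm)$, and $P_0(h)$ when all leaves are fair. Let $T_j=T_j(h)$ count the episodes ending in pair $j$, so that $\sum_jT_j=N$.

Relative to $P_0(h)$, each of these $T_j$ episodes multiplies one of $P_j^+(h),P_j^-(h)$ by $1+\varepsilon$ and the other by $1-\varepsilon$. By AM–GM,
$$\frac{P_j^+(h)+P_j^-(h)}2\ \ge\ \sqrt{P_j^+(h)P_j^-(h)}\ =\ P_0(h)(1-\varepsilon^2)^{T_j/2}\ \ge\ P_0(h)(1-\varepsilon^2T_j).$$
The last step uses $(1-x)^{T/2}\ge(1-x)^T\ge1-xT$ for $x\in[0,1]$ and integers $T\ge0$.

Expected regret is the expected sum, over the leaves reached, of their mean cost minus the best mean cost. In both instances $(j,\pm)$, each of the $N-T_j$ episodes outside pair $j$ contributes $\varepsilon/2$, and the others contribute at least zero. Expanding the product below and dropping the terms $\varepsilon^2T_j^2$ gives
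$$\mathbb E[R_N]\ \ge\ \frac{\varepsilon}{2m}\sum_hP_0(h)\sum_j(1-\varepsilon^2T_j)(N-T_j)\ \ge\ \frac{\varepsilon N}2\Big(1-\frac1m-\frac{\varepsilon^2N}m\Big)\ \ge\ \frac{\varepsilon N}8.$$
Since $m\ge S/4$, we have $\varepsilon N\ge\frac14\min\{N,\sqrt{SN}\}$. ∎

## C. Proof of Theorem 4.2

Let $\tau^*$ be the optimal path that always takes the leftmost minimizer of $Q^*$. FTL follows $\tau^*$ at every state of $\tau^*$ it has visited before. So an episode can leave $\tau^*$ only at a state it is visiting for the first time. The path has $K-1$ non-leaf states, so at most $K-1$ episodes leave it. Each has regret at most $1$. ∎

## D. Proof of Theorem 4.3

At each non-leaf state $s$, call one optimal action *better* and the other action *worse*. Let $\Delta_s\in[0,1]$ be the gap between their $Q^*$ values. Let $X_n(s)\in[-1,1]$ be the estimate for the worse action minus that for the better action in episode $n$, and put $G_n(s)=\sum_{i\le n}X_i(s)$. Since $\mathbb E_nX_n(s)=\Delta_s$,
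$$\mathbb E_n\,e^{-\Delta_sX_n(s)/2}\le1-\Delta_s^2/2+\Delta_s^2/4\le e^{-\Delta_s^2/4}.$$
Thus $\sum_s\exp\big(n\Delta_s^2/4-\Delta_sG_n(s)/2\big)$ is a nonnegative supermartingale starting below $S$. By Lemma A.2, with probability at least $1-\delta$ it never exceeds $S/\delta$. On this event,
$$n\Delta_s^2\le4\ln(S/\delta)+2\Delta_sG_n(s)\qquad\text{for all }n\text{ and }s.\tag{2}$$

By (1), the policy $\pi_{n+1}$ takes the worse action at $s$ with probability $p=1/(1+e^{G_n(s)})$, so $pG_n(s)\le1$. Multiplying (2) by $p^2$ gives
$$n(p\Delta_s)^2\le C,\qquad C:=4\ln(S/\delta)+2.$$
Every trajectory has $K-1$ non-leaf states, so Lemma A.1 gives $r_{n+1}\le(K-1)\sqrt{C/n}$ for $n\ge1$. Summing, and using $r_1\le1$,
$$R_N\le1+2(K-1)\sqrt{CN}\le2K\sqrt{CN}.\qquad∎$$

## E. Proof of Theorem 4.4

If $B>N$, the claim follows from $R_N\le HQ_{\max}N$. Assume $B\le N$, so that $\eta Q_{\max}\le1$. Fix an optimal action $a^*=a^*(s,t)$ for each $(s,t)$, and define
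$$W_n=\prod_{s,t}\big(\pi_n^{s,t}[a^*]\big)^{-1/H}.$$
Then $W_n\ge1$ and $W_1=A^S$.

In episode $n$, write $x_{s,t,a}=\tilde Q_{n,t}(s,a)-\tilde Q_{n,t}(s,a^*)$. By (1) and the concavity of $y\mapsto y^d$ for $d\in[0,1]$,
$$\frac{\pi_n^{s,t}[a^*]}{\pi_{n+1}^{s,t}[a^*]}=\sum_a\pi_n^{s,t}[a]\,e^{-\eta\hat d_{n,t}(s)x_{s,t,a}}\le\Big(\sum_a\pi_n^{s,t}[a]\,e^{-\eta x_{s,t,a}}\Big)^{\hat d_{n,t}(s)}.$$
The weights $\hat d_{n,t}(s)/H$ sum to one. Applying weighted AM–GM, then $e^x\le1+x+x^2$, unbiasedness and Lemma A.1, we get
$$\mathbb E_n\frac{W_{n+1}}{W_n}\le\mathbb E_n\sum_{s,t,a}\frac{\hat d_{n,t}(s)}H\,\pi_n^{s,t}[a]\,e^{-\eta x_{s,t,a}}\le1-\frac{\eta r_n}H+\eta^2Q_{\max}^2\le e^{-\eta r_n/H+B/N}.\tag{3}$$
Since $r_n$ is determined before episode $n$, the process $W_{n+1}e^{\eta R_n/H-nB/N}$ is a supermartingale. Hence
$$\mathbb E\,e^{\eta R_N/H}\le A^Se^B=\delta e^{2B}.$$
By Markov's inequality, $R_N\le2BH/\eta=2HQ_{\max}\sqrt{BN}$ with probability at least $1-\delta$. For $\delta=1$, Jensen's inequality gives the same bound on $\mathbb E[R_N]$. ∎

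## F. Proof of Theorem 4.5

Let the initial state be uniform, and put $\varepsilon=\min\{1,\sqrt{S\ln A/(2N)}\}$. Choose an action $\theta(s)$ independently and uniformly for each state. Costs are independent Bernoulli variables, with mean $(1-\varepsilon)/2$ for $\theta(s)$ and $1/2$ for the other actions. The oracle reveals the whole cost vector at the visited state.

Fix an episode $n$, a state $s$, the values of $\theta$ at the other states, and the learner's random bits. Then $\pi_n^s$ is a function of $n-1$ i.i.d. observations, each a state and a cost vector. Let $P_a$ be their law when $\theta(s)=a$, and $P_0$ their law when all actions at $s$ are fair.

Under $P_0$, the ratio $Z_a=P_a/P_0$ is a product of $n-1$ independent factors. A factor equals $1+\varepsilon$ or $1-\varepsilon$ with probability $1/(2S)$ each, and equals $1$ otherwise. Therefore
$$\mathbb E_{P_0}Z_a^2=(1+\varepsilon^2/S)^{n-1}\le e^{N\varepsilon^2/S}\le\sqrt A.$$
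The probability of choosing the best action at $s$ is then
$$\frac1A\,\mathbb E_{P_0}\sum_aZ_a\,\pi_n^s[a]\le\frac1A\,\mathbb E_{P_0}\max_aZ_a\le\frac1A\Big(\sum_a\mathbb E_{P_0}Z_a^2\Big)^{1/2}\le A^{-1/4}\le2^{-1/4}.$$
Any other action has gap $\varepsilon/2$. Averaging over $s$ and the fixed variables, and summing over $n$,
$$\mathbb E[R_N]\ge(1-2^{-1/4})\frac{\varepsilon N}2\ge\frac1{20}\min\{N,\sqrt{SN\ln A}\}.\qquad∎$$

## G. Details of the Noisy Oracle on the Tree

The five proofs above do not depend on this section. It compares Theorem 4.3 with Appendix F of Sun et al., whose learner makes about $KN$ queries, one per state visit.

**The same rate with fewer than $2KN$ queries.** Suppose the answers at each state are i.i.d., as they are for expert roll-outs. We may regard them as drawn in advance and request them only when needed. Let $\pi_n$ be the unit-rate EG policies that these answers define.

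Draw an independent uniform $U_s\in[0,1]$ once for each non-leaf state, and play arbitrarily in episode 1. For $n=1,2,4,\dots$, spend episodes $n+1,\dots,2n$ on the path that goes left at $s$ exactly when $U_s\le\pi_{n+1}^s[\text{left}]$. This path is a sample from $\pi_{n+1}$. Following it requires at most $n$ answers at each of its $K-1$ non-leaf states, requested on arrival. The total is less than $2KN$.

There are fewer than $S/2$ non-leaf states. So with probability at least $1-2\delta$, inequality (2) holds and every $U_s$ lies in $(\delta/S,\,1-\delta/S)$. Every selected action then has EG probability above $\delta/S$. If it is the worse action, then $G_n(s)\le\ln(S/\delta)$, and (2) gives $n\Delta_s^2\le6\ln(S/\delta)$. The block of length $n$ therefore has regret at most $K\sqrt{6n\ln(S/\delta)}$. Summing over the powers of two below $N$,
$$R_N\le1+9K\sqrt{N\ln(S/\delta)}.$$

**The original appendix variant can fail.** That variant runs EG over one base policy per leaf, and requires only that each base policy reach its leaf. The loss of base policy $\pi^j$ on the observed trajectory $\tau_n$ is, in our notation,
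$$q_n[j]=\frac1K\sum_{s\in\tau_n}\tilde Q_n(s,\pi^j(s)).$$
Take four leaves, with cost $0$ at $LL$ and $RR$ and cost $1$ at $LR$ and $RL$, and use an exact oracle. Let base policy $(x,y)$ play $x$ at the root and $y$ at both children.

Both root actions have $Q^*=0$, so the loss of $(x,y)$ does not depend on $x$. From a uniform start, $(L,y)$ and $(R,y)$ always have equal weight. Exactly one of them costs $1$, so $R_N=N/2$ for every learning rate. The obstruction is that a base policy reaching an optimal leaf need not agree with the expert away from its own path.

**Its bound can be recovered when the class contains the expert.** Suppose that one of $M\le S$ base policies, say $\pi^1$, is optimal at every state. Draw a fresh base policy from the current weights $w_n$ at each step, as Li & Zhang (2022) propose. For $W_n=1/w_n[1]$, the EG update gives
$$\frac{W_{n+1}}{W_n}=\sum_jw_n[j]\,e^{-\eta(q_n[j]-q_n[1])}.$$
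By Lemma A.1, $\mathbb E_n\sum_jw_n[j](q_n[j]-q_n[1])=r_n/K$.

Put $B=\ln(M/\delta)$ and $\eta=\sqrt{B/N}$, and assume $B\le N$ as before. The final bound in (3) then holds with $H=K$ and $Q_{\max}=1$. Since $W_1=M$, the rest of Appendix E gives
$$R_N\le2K\sqrt{N\ln(S/\delta)}$$
with probability at least $1-\delta$, using one query per visit.
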